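# Provably Safe Signal-Free Intersections with a Vanishing Fraction of Automated Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** An automated vehicle that stops also stops the human drivers behind it. We determine how many such vehicles an intersection needs in order to do without a signal. We consider an isolated intersection whose lanes form mutually conflicting phases, with Poisson arrivals, unlimited queueing space and a common following rule. Each vehicle is independently an intelligent vehicle (IV) with probability $p$. Human-driven vehicles (HVs) keep a safe distance from their lead vehicle and ignore cross traffic. Safety must hold for every such behavior, while delay is measured when HVs drive as fast as the rule allows.

We prove that every $p>0$ gives the capacity of full automation, and we find the least delay over all safe policies up to a constant factor. Fix the proportions of the lane flows and let the load $1-\varepsilon$ tend to one. If each phase has a single busiest lane, the delay stays within a constant factor of that of full automation exactly when $p$ is at least of order $\varepsilon\log(1/\varepsilon)$. If the largest tie for busiest lane within a phase involves $\kappa\ge2$ lanes, the threshold is $\varepsilon^{1/\kappa}$. For every fixed $p>0$, the least delay multiplied by $\varepsilon$ has the same upper and lower limits as under full automation.

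## I. INTRODUCTION

One of the main promises of intelligent vehicles (IVs) is an intersection without signals. For fully automated traffic there are reservation schemes [2], proofs of safety and liveness [3], and delay guarantees [4]. For a long time, however, IVs will share the road with human-driven vehicles (HVs).

Liu, Ma and Kumar [1] proved safety for mixed traffic on a road, asking of HVs only that they follow simple, nearsighted rules. They warned that provable safety may cost throughput, and named intersections as the next step. There the cost can be severe: one study found that reservations improve on signals only when about 80% of vehicles are automated [5].

In this paper we ask what fraction $p$ of IVs is really needed. HVs receive no signal and no new rule. They only follow the vehicle in front, so a lane can be stopped only where it happens to contain an IV. For an isolated intersection with conflicting phases, Poisson arrivals and unlimited queueing space, we show that the least delay at load $1-\varepsilon$ has order

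$$\frac1\varepsilon+\frac{\Phi}{p}.$$

The first term is unavoidable even with full automation. The explicit factor $\Phi$ measures how hard it is to find IVs in all lanes of a phase at nearly the same moment. The lower bound holds for every safe policy, even one that knows all future arrivals. The matching protocol is safe for all rule-abiding HVs, and attains this delay when they drive promptly. The constants are uniform in $p$ and in the lane flows, provided the flows are bounded below. It follows that the fraction of IVs needed to compete with full automation tends to zero as the intersection approaches saturation.

Letting IVs lead HVs through an intersection is an existing idea. Qian et al. [6] prove safety for virtual platoons of this kind, and the white phase of Niroumand et al. [7] asks humans to follow the vehicle ahead. Liu, Hsieh and Kumar [8] also prove safety for a mixed intersection. Closest to our setting, Yan and Wu [9] train policies that reach nearly optimal throughput in simulation with 33–50% controlled vehicles, and hypothesize that more lanes require more of them. The closest delay guarantee is that of Miculescu and Karaman [4], an upper bound for two lanes with $p=1$. To our knowledge, the dependence of the optimal delay on $p$ has not been determined before.

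Section II establishes safety and reduces motion planning to scheduling. Section III proves the delay law. Section IV compares mixed traffic with full automation, and Section V concludes.

## II. INTERSECTION SAFETY

There are $m$ lanes, partitioned into $r\ge2$ *phases*. Two lanes conflict exactly when they belong to different phases. Lanes are unbounded in both directions, and vehicles do not change lanes.

A *motion* is a position $x(t)$ with absolutely continuous speed $\dot x\in[0,V]$ and acceleration in $[-b,a]$. As in [1], IVs that lead human traffic brake no harder than HVs. The *stopping point*

$$s(t):=x(t)+\dot x(t)^2/(2b)$$

is nondecreasing, and is constant under full braking. We use a continuous-time counterpart of the following rule of [1], of the type introduced by Gipps [10].

**Rule for All Vehicles:** With reaction time $\tau>0$ and minimum spacing $L>0$, the $n$th vehicle of a lane, $n\ge2$, maintains

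$$s_n(t)\le s_{n-1}(t-\tau)-L. \tag{1}$$

We choose the unit of time so that the minimum headway $\tau+L/V$ equals $1$. A vehicle occupies the crossing when $0<x<w$. Throughout, the crossing is at least one headway long and is longer than one stopping distance:

$$\Delta:=w/V\ge1,\qquad w>V^2/(2b). \tag{2}$$

In particular $w>L$.

The *arrival times* $\alpha_{i,1}<\alpha_{i,2}<\cdots$ are the times at which the vehicles of lane $i$ wish to enter the crossing. They form independent Poisson processes on $[0,\infty)$, with rates $\lambda_i$ and counting functions $A_i$. Initially vehicles are spaced so as to obey (1). That is, we put $\hat\alpha_{i,1}=\alpha_{i,1}$ and $\hat\alpha_{i,n}=\max\{\alpha_{i,n},\hat\alpha_{i,n-1}+1\}$, and let $x_{i,n}(t)=V(t-\hat\alpha_{i,n})$ for $t\le-V/a-V/b$. The actual *entry time* is

$$d_{i,n}:=\inf\{t:x_{i,n}(t)>0\}.$$

The first vehicle of each lane is an IV. Every other vehicle is an IV with probability $p$, independently of the other types and of the arrivals.

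A *policy* chooses the motions of the IVs. It may use randomization, all arrival times and types, and the past motion of the HVs. It is *safe* if, for every behavior of the HVs that obeys (1), the IVs also obey (1) and no two conflicting vehicles occupy the crossing together.

### A. Gating by IVs

**Lemma 1.** Let $x,y$ be motions with $x(t_0)\le y(t_0)$ and $s_x\le s_y$ on $[t_0,\infty)$. Then $x\le y$ on $[t_0,\infty)$.

*Proof.* Wherever $x>y$, the inequality $s_x\le s_y$ forces $\dot x<\dot y$. So $x-y$ cannot become positive. ∎

Thus (1) gives $x_n(t)\le x_{n-1}(t-\tau)-L$, which excludes rear-end collisions.

A *plan* divides the vehicles into a sequence of *stages*. Each stage belongs to one phase and takes a finite, possibly empty, *batch* of the next vehicles from each lane of that phase. The first vehicle of a nonempty batch is its *head*, and must be an IV. Heads follow imaginary copies of conflicting vehicles, a device that [1] uses for lane changes.

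**Protocol for Heads:** A head $\nu$ keeps $s_\nu\le0$ until a time at which

$$x_\nu\le x_{\nu'}-w\quad\text{and}\quad s_\nu\le s_{\nu'}-w$$

for every conflicting vehicle $\nu'$ of an earlier stage. From then on it maintains the second inequality.

**Theorem 1.** (a) If all vehicles obey (1) and the heads of a plan obey the protocol, no collision occurs. Full braking always preserves a vehicle's constraints.

(b) Conversely, every run of every safe policy has the following properties.

- (S1) $d_{i,n}\ge\alpha_{i,n}$ and $d_{i,n}\ge d_{i,n-1}+1$.
- (S2) Entries in conflicting lanes are at least $\Delta$ apart.
- (S3) When an HV enters, the first vehicle that has not yet entered in each conflicting lane is an IV.

*Proof.* (a) Every constraint to be maintained bounds a stopping point by a nondecreasing function, so full braking preserves it. If a vehicle occupies the crossing, its head $\nu$ has $s_\nu\ge x_\nu>0$. By Lemma 1, every conflicting $\nu'$ of an earlier stage then has $x_{\nu'}\ge x_\nu+w>w$.

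(b) The speed limit gives $d_{i,n}\ge\alpha_{i,n}$ and $x_n(t)\le x_{n-1}(t-\tau)-L\le x_{n-1}(t-1)$. This proves (S1). A vehicle stays in the crossing for at least $\Delta$, which proves (S2).

Suppose an HV $\nu$ enters while the next vehicle $\nu'$ of a conflicting lane is an HV. By (2), at a slightly later time $0<x_\nu\le s_\nu<w$, and $\nu'$ has not entered. The lead vehicle of $\nu'$ has entered, so by safety its position is at least $w$.

From this time let all HVs brake fully, which obeys (1). Then $\nu$ stays in the crossing forever. Either $\nu'$ enters while braking, or it stops short. In the second case it may wait for time $\tau$ and then drive on with $s_{\nu'}\le w-L$. Since $w>L$, it can enter in this case too, contradicting safety. ∎

As in [1], part (a) allows the IVs to use any motion planner, with any cost function, that respects the constraints.

### B. From Timetables to Motions

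An HV may obey (1) by stopping forever, so an upper bound on delay needs an assumption on progress. A vehicle is *prompt* if it drives as fast as (1) allows:

$$\dot x_n=\min\Big\{V,\ \sqrt{2b\,\big(s_{n-1}(t-\tau)-L-x_n\big)^+}\Big\}. \tag{3}$$

Promptness is used only to measure delay.

For $0<\eta\le1$, an *$\eta$-timetable* for a plan consists of times $\bar d_{i,n}\ge\alpha_{i,n}$ with two properties. Consecutive times in a lane increase by at least $1+\eta$. Each vehicle's time is at least $\Delta$ later than that of every conflicting vehicle of an earlier stage.

**Lemma 2.** For every $\eta$-timetable there is a safe policy under which, when HVs are prompt,

$$d_{i,n}\le\bar d_{i,n}+\theta,\qquad \theta:=\frac Vb\log\Big(1+\frac{V}{2b\eta}\Big).$$

*Proof.* We construct motions inductively along each lane. Each will have speed $V$ at all positions $x\ge-V^2/(2b)$, and each head will enter at exactly $\bar d+\theta$.

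*Prompt motion.* Put $y(t)=x_{n-1}(t-\tau)-L$. The right side of (3) is continuous and nonincreasing in position, so (3) has a unique forward solution $x$. As in Lemma 1, $g:=y-x\ge0$. Hence

$$\dot x=\min\{V,\sqrt{\dot y^2+2bg}\}\ge\dot y .$$

Where $0<\dot x<V$ we have $\ddot x=b(\dot s_y-\dot x)/\dot x$. This lies in $[-b,a]$, because $0\le\dot s_y\le(1+a/b)\dot y$. So $x$ is a motion obeying (1). It inherits the full-speed property, since $x\le y$ and $\dot x\ge\dot y$.

The gap $g$ never increases. While $\dot x<V$,

$$g=\frac{\dot x^2-\dot y^2}{2b}\le\frac{V^2}{2b},\qquad \dot g=-(\dot x-\dot y)\le-\frac bV\,g .$$

If $x$ enters later than $\hat\alpha_n+\theta$, it has spent more than time $\theta$ below speed $V$, so $g\le V\eta$ at entry. As $y$ passes $0$ at time $d_{n-1}+1$, the entry time of $x$ is at most

$$\max\{\hat\alpha_n+\theta,\ d_{n-1}+1+\eta\}\le\bar d_n+\theta .$$

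Here we used $\hat\alpha_n\le\bar d_n$. For the first vehicle of a lane, take $x$ to have constant speed $V$. Every vehicle that is not a head uses the motion $x$.

*Heads.* Let $v^\circ(\cdot)$ be the speed of the motion just constructed, as a function of position. Put $x_0=-V^2/(2a)-V^2/(2b)$, and for $z\in[0,V]$ let

$$v_z(x)^2=z^2+2b(x_0-x)^++2a(x-x_0)^+ .$$

The head makes the same stops as before, and otherwise travels at speed $\min\{v^\circ,v_z\}$. When $z=0$ it may also wait at $x_0$. This respects the initial condition, the acceleration limits and the full-speed property. The head reaches each position no earlier and no faster than before, so its stopping point is never larger and (1) still holds. Lowering $z$ from $V$ to $0$, and then waiting, adds a delay that varies continuously from $0$ to $\infty$. We choose it so that the head enters at $\bar d_n+\theta$.

*Safety.* A head has $s\le0$ until it reaches $-V^2/(2b)$. From then on, it and all conflicting vehicles of earlier stages travel at speed $V$, and those vehicles are at least $V\Delta=w$ ahead. So the protocol holds. The IVs follow these motions until some HV deviates, and afterwards use any motions allowed by (1) and the protocol. Theorem 1(a) gives safety. ∎

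Our plans will be defined almost surely. On the exceptional null set, the first vehicles simply stop before the crossing.

## III. INTERSECTION DELAY

Let $Q(t)$ be the number of vehicles with $\alpha\le t<d$ when HVs are prompt. The *delay* of a policy is

$$D:=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^TQ(t)\,dt .$$

This is the waiting time accumulated per unit time. Let $D^*(\lambda,p)$ be its infimum over safe policies.

For a phase $P$ put $\mu_P=\max_{i\in P}\lambda_i$, and designate one lane attaining this maximum as *critical*. Define the spare capacity of the intersection, and that of a lane $i\in P$, by

$$\varepsilon:=1-\sum_P\mu_P,\qquad \varepsilon_i:=\varepsilon+\mu_P-\lambda_i .$$

List the latter within each phase as $\varepsilon=\varepsilon_{P,1}\le\varepsilon_{P,2}\le\cdots$. For $\varepsilon>0$ let

$$\Phi:=\max\Big\{\log\frac2\varepsilon,\ \max_{P}\ \max_{2\le j\le|P|}\big(\varepsilon_{P,2}\cdots\varepsilon_{P,j}\big)^{-1/j}\Big\}. \tag{4}$$

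Phases with one lane contribute nothing to the inner maximum. Note that $\Phi\le1/\varepsilon$.

From now on all $\lambda_i\ge\lambda_0>0$. The letters $c,C$ denote positive constants that depend only on $m$, $\lambda_0$ and $V,a,b,\tau,L,w$, and may change from line to line.

**Theorem 2.** In the model of Section II, let all $\lambda_i\ge\lambda_0$ and $0<p\le1$. If $\varepsilon\le0$, then $D^*(\lambda,p)=\infty$. If $\varepsilon>0$, then

$$c\Big(\frac1\varepsilon+\frac\Phi p\Big)\le D^*(\lambda,p)\le C\Big(\frac1\varepsilon+\frac\Phi p\Big).$$

In particular, the set of flows that can be served with finite delay does not depend on $p$.

### A. Delay Under Any Safe Policy

*Proof of the lower bound.* Assign each entry the *slot* $[d,d+1)$. By (S1) and (S2), slots in the same lane or in conflicting lanes are disjoint.

**Step 1: the term $1/\varepsilon$.** The critical lanes together receive a Poisson stream of rate $1-\varepsilon$. Their $n$th entry occurs no earlier than the $n$th service starts in an M/D/1 queue with unit service time fed by this stream. Hence $D=\infty$ if $\varepsilon\le0$. Otherwise the Pollaczek–Khinchine formula gives

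$$D\ge\frac{(1-\varepsilon)^2}{2\varepsilon}\ge\frac c\varepsilon .$$

Since $\Phi\le1/\varepsilon$, we may now assume $p\le1/2$ and $D<\infty$. Put $W=100D+1/\varepsilon$, so that $W\le CD$. It remains to show that $pW\ge c\Phi$.

**Step 2: a typical window.** Let $R=\lceil1/\varepsilon\rceil$ and let $K$ be a large constant. Consider a window $[t,t+T]$ made of $6R$ blocks of length $KW$. Then

$$W\le\varepsilon T\le12KW,\qquad T\le12KW^2 .$$

Choose $t$ independently and uniformly from a very long interval. Call a block *good* if $Q\le W$ at its right end. Let $\mathcal G$ be the event that:

- $Q\le W$ at both ends of the window, and at least $3R$ blocks are good;
- $A_i(t)>W$ for every lane;
- in every lane and every subinterval of the window, the number of arrivals and the number of HV arrivals are within $\lambda_0KW/4$ of their means.

By Markov's inequality, $Q>W$ has probability at most $1/50$ at each block endpoint, so the first condition fails with probability at most $4/50$. The second fails with arbitrarily small probability, and lets us disregard the fixed types of the first vehicles. By Kolmogorov's maximal inequality, the third fails with probability $O(m/(\lambda_0^2K))$. Fix $K>4/\lambda_0$ large enough that $\mathbb P(\mathcal G)\ge3/4$.

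Three facts hold on $\mathcal G$.

(F1) *In each good block, some HV of each lane both arrives and enters.* Indeed, more than $W$ HVs of that lane arrive in the block.

(F2) *Let $\omega_i$ be the time in the window not covered by slots of lane $i$ or of the critical lanes of the other phases. Then $\omega_i\le C\varepsilon_iT$.* These lanes have disjoint slots and total rate $1-\varepsilon_i$. All but $W$ of their arrivals in the window enter in it. So $\omega_i\le\varepsilon_iT+CW$.

(F3) *At every time in the window, at most $CW$ vehicles wait in critical lanes.* From that time to the end of the window their number falls by at most $\varepsilon T+CW$, and it ends at most $W$.

**Step 3: long runs of HVs.** Fix a critical lane, and suppose that $N$ consecutive HVs arrive in it during the window. On $\mathcal G$, at least $N-W$ of them enter in the window, over an interval of length at least $N-W-1$. By (S3), no HV of another critical lane enters during that interval. At its end, that other lane therefore holds at least $\lambda_0(N-W-1)/2-CW$ vehicles. This contradicts (F3) if $N=\lceil C'W\rceil$ with a sufficiently large constant $C'$.

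On $\mathcal G$, at least $\lambda_0T/2$ vehicles arrive in the fixed lane during the window. The first of them form $J\ge\lfloor c/\varepsilon\rfloor$ disjoint groups of $N$ consecutive vehicles, and each group must contain an IV. Since $(1-p)^N\ge e^{-2pN}$,

$$3/4\le\mathbb P(\mathcal G)\le\exp(-Je^{-2pN}).$$

Thus $pW\ge c\log(2/\varepsilon)$ whenever $\varepsilon$ is below a constant $\varepsilon_0$.

For $\varepsilon\ge\varepsilon_0$, apply (F1) to three good blocks. They contain, in order, HV entries from the fixed lane, from a conflicting lane, and from the fixed lane again. By (S3), an IV of the fixed lane arrives in the window. This has probability at most $pT$, so $pT\ge3/4$. Again $pW\ge c\log(2/\varepsilon)$.

**Step 4: simultaneous stops.** Fix a phase, and number its first $j\ge2$ lanes $1,\dots,j$ in increasing order of spare capacity. We show that a small delay requires a nearly aligned array of IVs, and then count such arrays.

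On $\mathcal G$, choose entry times $\sigma_0<\cdots<\sigma_R$ of HVs from another phase, one in each of the good blocks numbered $1,3,\dots,2R+1$. Let $n_{i,l}$ be the index of the next vehicle of lane $i$ at time $\sigma_l$. By (S3), all these vehicles are IVs. By (F1), the increments $z_{i,l}=n_{i,l}-n_{i,l-1}$ are positive, so the $j(R+1)$ vehicles are distinct.

No slot of lane $i$ straddles a time $\sigma_l$. So $z_{i,l}$ is exactly the time that its slots cover in $(\sigma_{l-1},\sigma_l)$. The time covered there by the critical lanes of the other phases does not depend on $i$. Hence (F2) gives

$$\sum_{l=1}^R z_{1,l}\le T,\qquad \sum_{l=1}^R|z_{i,l}-z_{1,l}|\le\omega_1+\omega_i\le C\varepsilon_iT. \tag{5}$$

Also, $n_{i,0}$ lies between $A_i(t)-W+1$ and $A_i(t)+T+2$.

There are at most $(2e(1+S/R))^R$ integer vectors of length $R$ with $\ell^1$ norm at most $S$. We have $T/R=6KW$ and $\varepsilon_iW\ge1$. So, given $t$ and the arrivals, the number of possible arrays $(n_{i,l})$ is at most

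$$(CT)^j\,(CW^j\varepsilon_2\cdots\varepsilon_j)^R .$$

Each consists entirely of IVs with probability $p^{j(R+1)}$. Put $\zeta=pW(\varepsilon_2\cdots\varepsilon_j)^{1/j}$, so that $pT\le C\zeta R^2$. The union bound gives

$$3/4\le(C\zeta R^2)^j(C\zeta^j)^R\le(C\zeta^j)^{R+1},$$

where the last step uses $R^{2j}\le C^R$. Therefore $\zeta\ge c$. Together with Step 3, this proves $pW\ge c\Phi$. ∎

### B. A Protocol Attaining the Bound

With constants $K_1\ge1$ and $K_2$, chosen in this order, put

$$U=\Big\lceil K_1\Big(\frac1\varepsilon+\frac\Phi p\Big)\Big\rceil,\qquad M=pU,\qquad \Gamma=K_2U,\qquad h=1+\frac\varepsilon4 .$$

Given indices $\beta_i$ for the lanes of a phase $P$, a *cut* consists of an integer shift $0\le u<U$ and integers $0\le e_i\le1/p$ such that vehicle $\beta_i+u-e_i$ of each lane $i\in P$ is an IV. A common shift costs no capacity, because the next cycle compensates for it. The offset $e_i$ is service lost by lane $i$. A *best cut* minimizes

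$$Z=\max_{i\in P}\ e_i/(\varepsilon_iU),$$

with ties broken by a fixed rule. If there is no cut, we set $u=e_i=Z=0$.

**Lemma 3.** Suppose the vehicles with indices in $[\beta_i-U,\beta_i+U)$, $i\in P$, are independently IVs with probability $p$. If $K_1$ is a sufficiently large constant, a cut exists with probability at least $1-\varepsilon^2$, and the best cut satisfies

$$\mathbb E\,e_i\le C\varepsilon_iU,\qquad \mathbb E\,e_i^2\le C\varepsilon_iU^2 .$$

*Proof.* We have $M\ge K_1\Phi$, so we may assume $M\ge8$. The range of shifts contains at least $M/8$ disjoint blocks of length $2\lceil1/p\rceil$. Fix $z\ge1$ and put $y_i=\min\{z\varepsilon_iU,1/p\}$.

In a given block, with probability at least $1-e^{-1}$, the critical lane has an IV at some shift $u$ in the second half. Take the first such shift. Each other lane independently has an IV at an offset $0\le e_i\le y_i$ with probability at least $1-e^{-py_i}\ge py_i/2$. All inspected shifts $u-e_i$ lie in the block, so different blocks are independent. Hence

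$$\mathbb P(\text{no cut has }Z\le z)\le\exp\Big(-cM\prod_{i=2}^{|P|}\min\{z\varepsilon_{P,i}M,1\}\Big).$$

If every factor of the product is $1$, the bound is $e^{-cM}$. Otherwise the factors below $1$ are those numbered $2,\dots,j$ for some $j\ge2$. Since $M\ge\Phi$, definition (4) then gives

$$M^jz^{j-1}\varepsilon_{P,2}\cdots\varepsilon_{P,j}\ge z .$$

The probability is therefore at most $e^{-c\min\{z,M\}}$.

Choose $K_1$ so that $e^{-cM}\le\varepsilon^2$, taking $c\le1$. This proves the first claim. Since always $Z\le1/\varepsilon$,

$$\mathbb EZ\le1+\int_1^{1/\varepsilon}(e^{-cz}+\varepsilon^2)\,dz\le C .$$

The moment bounds follow from $e_i\le\varepsilon_iUZ$ and $e_i\le U$. ∎

Give phase $P$ the quota $g_P=\lfloor(\mu_P+\varepsilon/(2r))\Gamma\rfloor$. Since $\varepsilon U\ge1$, for large $K_2$ we have

$$g_P\ge5U,\qquad\sum_P(hg_P+\Delta)\le\Gamma,\qquad\frac{\varepsilon_i\Gamma}{4r}\le g_P-\lambda_i\Gamma\le\varepsilon_i\Gamma\quad(i\in P). \tag{6}$$

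In the protocol below, $n_i$ is the index of the next head of lane $i$, and no type beyond index $f_i$ has been inspected. Initially $n_i=f_i=\beta_i=1$, $e_i=u_P=0$ and $t_1=\max_i\alpha_{i,1}$. A superscript minus denotes the value from the previous cycle.

**Protocol for Cycle $l$:**

(i) For each lane $i\in P$ set

$$\beta_i=\max\big\{f_i^-+2U,\ \min\{\beta_i^--e_i^-+g_P,\ A_i(t_l+\Gamma)-U\}\big\}.$$

(ii) If phase $P$ has a cut, take a best cut $(u_P,e_i)$ and set $n_i=\beta_i+u_P-e_i$ and $o_i=0$. Otherwise set $u_P=e_i=0$, let $n_i$ be the first index of an IV at or after $\beta_i$, and record the overflow $o_i=n_i-\beta_i$. In both cases set $f_i=\max\{\beta_i+U,n_i\}$.

(iii) Set $T_l=\max\{t_l+\Gamma,\ \max_i\alpha_{i,f_i}\}$ and $t_{l+1}=T_l+h\sum_io_i$.

(iv) Starting at time $T_l+h\sum_Pu_P^-$, give each phase one stage, in a fixed order. The stage of $P$ lasts $hN_P+\Delta$, where

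$$N_P=g_P+u_P-u_P^-+\sum_{i\in P}o_i .$$

The batch $n_i^-,\dots,n_i-1$ is timetabled at intervals $h$ from the start of the stage.

Thus the timetable of a cycle uses only vehicles that have arrived by the time the cycle starts.

*Proof of the upper bound.*

**Step 1: the timetable is valid.** We have $n_i^-\ge\beta_i^-+u_P^--e_i^-$ and $0\le f_i^--n_i^-\le2U$. With $g_P\ge5U$, either branch of the maximum in (i) gives $\beta_i-n_i^-\le g_P-u_P^-$. Since $f_i^-<n_i\le\beta_i+u_P+o_i$, each batch has between $1$ and $N_P$ vehicles. They have all arrived by $T_l$, and the first is an IV.

By (6), the cycle ends by time $t_{l+1}+\Gamma+h\sum_Pu_P$, which is no later than the start of the next cycle. So we have an $(\varepsilon/4)$-timetable. Lemma 2 realizes it safely, with $\theta\le C\log(2/\varepsilon)\le CU$.

**Step 2: cycles are rarely extended.** Condition on the arrivals up to $t_l$ and on the types up to the indices $f_i^-$. Later arrivals are still Poisson and later types are still independent, so Lemma 3 applies. Also $A_i(t_l)\ge f_i^-$.

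Let $\xi=t_{l+1}-t_l-\Gamma\ge0$. If every lane has at least $3U$ arrivals in $(t_l,t_l+\Gamma]$ and every phase has a cut, then $f_i\le A_i(t_l+\Gamma)$ and $\xi=0$. For large $K_2$, a lane has fewer arrivals with probability at most $e^{-U}\le\varepsilon^2$. Hence $\mathbb P(\xi>0)\le2m\varepsilon^2$.

Let $G_i$ be the distance from index $\beta_i+U$ to the first IV at or after it. It is geometric, with mean at most $1/p\le U$. In all cases $o_i\le U+G_i$, and (iii) waits for at most $3U+G_i$ further arrivals in lane $i$. Thus $\mathbb E\xi^4\le CU^4$, and the Cauchy–Schwarz inequality gives

$$\mathbb E\xi\le C\varepsilon U,\qquad\mathbb E\xi^2\le C\varepsilon U^2 .$$

Fix a lane $i\in P$. Let $H$ be $e_i$ plus the number of its arrivals in $(t_l+\Gamma,t_{l+1}]$. Wald's identities and Lemma 3 give

$$\mathbb EH\le C\varepsilon_iU,\qquad\mathbb EH^2\le C\varepsilon_iU^2, \tag{7}$$

with constants independent of $K_2$.

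**Step 3: the backlog is small.** We use a second-moment drift argument, as in Kingman [11]. Put

$$Y_l=\big(A_i(t_l)-U-\beta_i^-+e_i^-\big)^+,\qquad X=A_i(t_l+\Gamma)-A_i(t_l)-g_P .$$

By (i), $Y_{l+1}\le(Y_l+X)^++H$. Therefore

$$Y_{l+1}^2\le Y_l^2+2Y_l(X+H)+2X^2+2H^2 .$$

By (6) and (7), we can fix $K_2$ so large that the conditional mean of $X+H$ is at most $-\varepsilon_i\Gamma/(8r)$, and also $hrU+\theta\le\Gamma$. The conditional mean of $X^2$ is at most $\Gamma+\varepsilon_i^2\Gamma^2$. Taking expectations and summing over $l$ gives

$$\limsup_{n\to\infty}\frac1n\sum_{l=1}^n\mathbb EY_l\le C\,\frac{\Gamma+\varepsilon_i^2\Gamma^2+\varepsilon_iU^2}{\varepsilon_i\Gamma}\le CU. \tag{8}$$

All vehicles of cycles before $l$ enter by time $t_l+\Gamma+hrU+\theta\le t_{l+2}$. Moreover $n_i^-\ge A_i(t_l)-U-Y_l$. So during $[t_{l+2},t_{l+3}]$, the number of vehicles waiting in lane $i$ is at most

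$$Y_l+U+1+A_i(t_{l+3})-A_i(t_l).$$

Given the history at $t_l$, both $t_{l+3}-t_l$ and the number of arrivals in that interval have second moments at most $CU^2$. The expected waiting time accumulated by lane $i$ during $[t_{l+2},t_{l+3}]$ is therefore at most $CU(\mathbb EY_l+U)$. Successive times $t_l$ are at least $\Gamma$ apart. Summing over cycles and lanes, (8) gives $D\le CU$. ∎

## IV. COMPARISON WITH FULL AUTOMATION

Theorem 2 leaves open a constant-factor loss relative to full automation. We now show that a mixed system can imitate any fully automated one that carries slightly more traffic, with only an additive loss. The imitating policy may use advance knowledge of arrivals and types.

**Theorem 3.** Under the assumptions of Theorem 2, let $k$ be the largest number of lanes in a phase. For every $0<\delta\le1$,

$$D^*(\lambda,1)\le D^*(\lambda,p)\le D^*\big((1+\delta)\lambda,1\big)+\frac{C}{p^{k}}\log\frac{2}{\delta p}.$$

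*Proof.* A fully automated system can draw types at random and imitate prompt HVs. This gives the first inequality.

For the second, take a safe fully automated policy with finite delay at rates $(1+\delta)\lambda$. Run it on the arrival times $\alpha_{i,n}/(1+\delta)$. This *reference run* is independent of the types, and we condition on it.

Group its entries into maximal stages belonging to one phase. Almost surely all vehicles enter and all stages are finite. For stage $l$, let $S_l$ be the time of its last entry, $g_l$ the size of its largest batch, and $n_{i,l}$ the next index in lane $i$ afterwards. By (S1) and (S2),

$$S_l-S_{l-1}\ge g_l-1+\Delta\ge1. \tag{9}$$

**Step 1: moving the boundaries to IVs.** Let $u_l$ be the least integer $u\ge0$ such that vehicle $n_{i,l}-u$ is an IV in every lane of the phase of stage $l$. Indices at most $1$ count as IVs. Then

$$\mathbb P(u_l>y)\le e^{-p^ky}\qquad(y\ge0). \tag{10}$$

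Let $l^-$ be the previous stage of the same phase. Starting from $n'=1$ and $\bar u=0$, define

$$n'_{i,l}=\max\{n'_{i,l^-},\,n_{i,l}-u_l\},\qquad\bar u_l=\min\{u_l,\ \bar u_{l^-}+g_l\}.$$

Every $n'_{i,l}$ is the index of an IV, so these boundaries define a plan. By induction,

$$n_{i,l}-\bar u_l\le n'_{i,l}\le n_{i,l}.$$

Each new batch of stage $l$ thus has size at most

$$N_l:=(g_l+\bar u_{l^-}-u_l)^+=g_l+\bar u_{l^-}-\bar u_l .$$

Let $B_l$ be the sum, over the phases, of the latest value of $\bar u$ up to stage $l$. Then $N_l=g_l+B_{l-1}-B_l$.

**Step 2: the timetable.** Put $h=1+\delta/2$, $F_0=-\infty$ and

$$F_l=\max\{(1+\delta)S_l,\ F_{l-1}+h(N_l-1+\Delta)\}.$$

This sequence is nondecreasing because $\Delta\ge1$. Give each new batch of stage $l$ the earliest times that are at least $h$ apart, not before the arrival times, and not before $F_{l-1}+h\Delta$.

A vehicle with $j$ others behind it in its new batch entered the reference run by $S_l-j$. It therefore arrives by $(1+\delta)(S_l-j)\le F_l-hj$. So all times of stage $l$ are at most $F_l$, and we have a $(\delta/2)$-timetable. Lemma 2 realizes it with $\theta\le C\log(2/\delta)$.

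Let $\Lambda_l=F_l-(1+\delta)S_l\ge0$, with $\Lambda_0=B_0=0$. Unrolling the recursion and using (9) gives

$$\Lambda_l\le\max_{j\le l}\{hB_j-\tfrac\delta2(l-j)\}.$$

Each $B_j$ is at most a sum of $r$ variables satisfying (10). A union bound over $j$ yields

$$\mathbb P(\Lambda_l>y)\le\frac{C}{\delta p^k}\,e^{-p^ky/(2r)},\qquad\text{so}\qquad\mathbb E\Lambda_l\le\frac C{p^k}\log\frac2{\delta p}.$$

Also $\mathbb EB_l\le r/p^k$.

**Step 3: comparing the queues.** Fix $t$ and put $t'=t/(1+\delta)$. Let $Q'$ be the reference queue. If no reference entry has occurred by $t'$, then $Q(t)\le Q'(t')$. Otherwise let $l$ be the last reference stage begun by $t'$, and consider the vehicles that have entered the reference run by then.

In each lane, at most $B_l$ of them are postponed beyond stage $l$. Those in new stages before $l$ are timetabled by $F_{l-1}\le t+\Lambda_{l-1}$.

For one in new stage $l$, the arrival and spacing constraints within its batch require a time no later than $t$, since the dilated reference run satisfies them. If $l\ge2$, at most $B_{l-1}+t'-S_{l-1}-\Delta$ vehicles precede it in the batch. So the starting constraint requires a time no later than

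$$F_{l-1}+h(B_{l-1}+t'-S_{l-1})\le t+\Lambda_{l-1}+2B_{l-1}.$$

Actual entries occur at most $\theta$ after their timetabled times, and are at least one unit apart in each lane. Hence

$$Q(t)\le Q'(t')+m\,(B_l+\Lambda_{l-1}+2B_{l-1}+\theta+1).$$

The index $l$ depends only on the reference run. Taking expectations, averaging over $t$, and taking the infimum over reference policies completes the proof. ∎

**Corollary 1.** In the model of Section II, fix positive rates $\bar\lambda$ with $\sum_P\max_{i\in P}\bar\lambda_i=1$. Let $\lambda=(1-\varepsilon)\bar\lambda$ with $\varepsilon\to0$, and let $p$ depend on $\varepsilon$. Let $\kappa$ be the largest number of lanes in one phase that share its highest rate, and put

$$p^*=\begin{cases}\varepsilon\log(1/\varepsilon),&\kappa=1,\\ \varepsilon^{1/\kappa},&\kappa\ge2.\end{cases}$$

(a) The ratio $D^*(\lambda,p)/D^*(\lambda,1)$ is of order $1+p^*/p$, with constants that may depend on $\bar\lambda$. It stays bounded if and only if $p^*/p$ does.

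(b) If $p^k/(\varepsilon\log(1/\varepsilon))\to\infty$, and in particular if $p>0$ is fixed, then $\varepsilon D^*(\lambda,p)$ and $\varepsilon D^*(\lambda,1)$ have the same upper limit and the same lower limit. These limits are finite and positive.

*Proof.* Lanes tied for the highest rate in their phase have $\varepsilon_i=\varepsilon$. For the other lanes, $\varepsilon_i$ is bounded away from zero. By (4), $\varepsilon\Phi$ is of order $p^*$. Theorem 2 gives (a), and shows that $\varepsilon D^*(\lambda,1)$ is bounded above and away from zero.

For (b), fix $0<\gamma<1$ and apply Theorem 3 with $\delta=\gamma\varepsilon$. The additive term is $o(1/\varepsilon)$, and $(1+\delta)\lambda=(1-\varepsilon')\bar\lambda$ with $\varepsilon'=\varepsilon(1-\gamma+\gamma\varepsilon)$. The map $\varepsilon\mapsto\varepsilon'$ is continuous and increasing. So each of the two limits for mixed traffic lies between the corresponding limit for $p=1$ and $1/(1-\gamma)$ times that limit. Let $\gamma\to0$. ∎

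A fully automated system can reproduce any collision-free traffic that obeys (1). The benchmark $D^*(\lambda,1)$ is therefore at least as good as any signal or reservation scheme for such traffic. Table I lists some common layouts.

**Table I. Order of the fraction of IVs needed at load $1-\varepsilon$, through traffic only**

| Layout | Threshold $\varepsilon\Phi$ |
|---|---|
| Two one-way, single-lane roads | $\varepsilon\log(1/\varepsilon)$ |
| Four-way, one lane per approach, equal opposing flows | $\varepsilon^{1/2}$ |
| The same, with opposing flows differing by $\gamma$ on both roads | $\varepsilon\log(1/\varepsilon)+\varepsilon/\sqrt{\varepsilon+\gamma}$ |
| Four-way, two lanes per approach, equal flows | $\varepsilon^{1/4}$ |

## V. CONCLUDING REMARKS

In this model, provable safety among nearsighted human drivers costs no intersection capacity at any positive fraction of IVs. Its cost in delay comes from long runs of HVs and from the need to stop parallel lanes together. Theorem 2 determines that cost up to a constant factor, and shows that it is largest when parallel lanes are equally loaded. The theorem also marks a limit of the approach. At moderate load the delay is of order $1/p$, so a signal remains useful there when IVs are rare.

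For single-lane phases, the two parts of Corollary 1 have the same threshold. When $\kappa=k\ge2$, the condition in part (b) exceeds the threshold in part (a) by a factor $(\log(1/\varepsilon))^{1/k}$, and when $\kappa<k$ the gap is larger. We have not closed these gaps or optimized the constants. Finite approach roads, shorter headways between IVs, and networks of intersections are outside the results proved here.
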